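\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{expl}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{A necessary and sufficient condition for weak convergence of an inertial proximal method for bilevel monotone equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balhag, Mazgouri and Th\'era proved the weak convergence of an inertial proximal method for bilevel monotone equilibrium problems under a summability hypothesis on the Fitzpatrick transform of the lower level bifunction. They asked whether this hypothesis can be removed. We answer the question for bounded step sizes $\lambda_n$ and nondecreasing penalty parameters $\beta_n\to+\infty$. Under a standard qualification condition, the method converges weakly for all problems with a bounded domain and a unique solution if, and only if, for every $q>1$ the sum of $\lambda_k^2$ over the indices $k\le n$ with $\beta_k\ge\beta_n/q$ tends to infinity. For a constant step size this means $\beta_{n+1}/\beta_n\to1$. Without uniqueness, the same condition is necessary and sufficient for the weak cluster points of bounded trajectories to be solutions. Our approach also recovers the original theorem and extends it to vanishing steps.
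\end{abstract}

Consider a real Hilbert space $H$, a nonempty closed convex set $K\subset H$ and two monotone bifunctions $f,g:K\times K\to\R$. The equilibria of $f$, in the sense of Blum and Oettli \cite{BO}, form the set
\[
S_f:=\{u\in K: f(u,y)\ge0\ \ \forall y\in K\}.
\]
Minimizers, saddle points and solutions of variational inequalities can all be described in this way. The bilevel equilibrium problem, which goes back to \cite{CCR}, uses $g$ to select among them: find $\bar x\in S_f$ such that
\begin{equation}\tag{$BEP$}
g(\bar x,y)\ge0,\qquad\forall y\in S_f.
\end{equation}
Its solution set $S$ is supposed nonempty throughout.

Moudafi \cite{Mou} approached $(BEP)$ by proximal steps on $f+\eps_ng$. His convergence proof requires $\|x_{n+1}-x_n\|=o(\eps_n)$, which cannot be checked in advance. Building on \cite{AC,ACP}, Chbani and Riahi \cite{CR} replaced this requirement by a geometric hypothesis on $f$. Balhag, Mazgouri and Th\'era \cite{BMT} then added an inertial term of Alvarez--Attouch type \cite{AA} and obtained the following method.

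\medskip\hrule\smallskip
\noindent\textbf{Algorithm} $(IPA)$.
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:} Fix $\alpha\ge0$, positive sequences $\{\lambda_n\}$, $\{\beta_n\}$, and $x_0,x_1\in K$.

\noindent\textbf{Iterative step:} For $n\ge1$, put $y_n:=x_n+\alpha(x_n-x_{n-1})$ and let $x_{n+1}\in K$ solve
\[
\beta_nf(x_{n+1},y)+g(x_{n+1},y)+\frac1{\lambda_n}\langle x_{n+1}-y_n,y-x_{n+1}\rangle\ge0,\qquad\forall y\in K.
\]
\hrule\medskip

The main theorem of \cite{BMT} states that $\{x_n\}$ converges weakly to a point of $S$ when $\alpha<\frac13$, $\liminf\lambda_n>0$, $\beta_n\to+\infty$ and
\begin{equation}\label{G}\tag{$G$}
\sum_{n=1}^{+\infty}\lambda_n\beta_n\Big[\mathcal F_f\Big(u,\frac{2p}{\beta_n}\Big)-\sigma_{S_f}\Big(\frac{2p}{\beta_n}\Big)\Big]<+\infty,\qquad\forall u\in S_f,\ \forall p\in N_{S_f}(u).
\end{equation}
Here $\mathcal F_f(u,p):=\sup_{y\in K}\{\langle p,y\rangle+f(y,u)\}$ is the Fitzpatrick transform of $f$, while $\sigma_{S_f}$ and $N_{S_f}$ are the support function and the normal cone of $S_f$. Hypothesis \eqref{G} ties the parameters to the growth of $f$ around the unknown set $S_f$. For a bilinear saddle point constraint it may fail however fast $\beta_n$ grows (Section \ref{sec:appl}). Weak convergence without \eqref{G} is left as an open problem at the end of \cite{BMT}.

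Later work has kept hypotheses of this type. They appear in the weak convergence theorems for the splitting versions of $(IPA)$ \cite{BMRT,MRT}, and in the recent studies of hierarchical variational inequalities \cite{DMSS,BCCH}, where weak convergence to a solution is obtained for averages of the iterates. Without such a hypothesis, results are available for strongly monotone $g$ \cite{CR,BMT}, for minimization in finite dimension \cite{Cab}, and for gap functions evaluated at averages \cite{ACF}.

We replace \eqref{G} by a condition that involves neither $f$ nor $g$. When $\{\beta_n\}$ is nondecreasing, it reads
\begin{equation}\label{mono}
\lim_{n\to+\infty}\ \sum_{k\le n,\ \beta_k\ge\beta_n/q}\lambda_k^2=+\infty\qquad\text{for every }q>1.
\end{equation}
For bounded steps, Theorem \ref{main} shows that all weak cluster points of a bounded trajectory then solve $(BEP)$. The iterates themselves therefore converge weakly when the solution is unique, although both bifunctions are merely monotone. Theorem \ref{converse} is the exact converse: for \emph{every} pair of such sequences violating \eqref{mono}, we construct a problem with a bounded domain and a unique solution on which the method fails. Uniqueness and boundedness cannot simply be omitted, whatever the parameters (Examples \ref{ex1} and \ref{ex2}). If \eqref{G} does hold, it is enough that the sums in \eqref{mono} stay away from zero (Theorem \ref{withG}), and this contains the theorem of \cite{BMT}.

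Condition \eqref{mono} localizes, on each scale of the penalty, the condition $\sum\lambda_n^2=+\infty$ of Br\'ezis and Lions \cite{BL}. We borrow from them the monotonicity of the proximal residual. Our energy is the one used in \cite{AA,BMT}, and the comparison of two evolutions is in the spirit of \cite{AP}. Without \eqref{G}, however, the energy need not converge and no global comparison is available. We compare instead, on finite windows, with two non-inertial sequences. The first starts near a solution, and the second starts at a well chosen iterate.

\section{Background and technical lemmata}

\begin{defi}
A bifunction $F:K\times K\to\R$ is \emph{admissible} if, for all $x,y,z\in K$:
\begin{itemize}
\item[(i)] $F(x,x)=0$, and $F(x,\cdot)$ is convex and lower semicontinuous;
\item[(ii)] $F(x,y)+F(y,x)\le0$ (monotonicity);
\item[(iii)] $\limsup_{t\searrow0}F(tz+(1-t)x,y)\le F(x,y)$ (upper hemicontinuity).
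\end{itemize}
\end{defi}

\begin{lem}[\cite{BO,CH}]\label{minty}
Let $F$ be admissible.
\begin{itemize}
\item[(i)] A point $\bar x\in K$ is an equilibrium of $F$ if, and only if, $F(y,\bar x)\le0$ for all $y\in K$. The equilibria form a closed convex set, which is nonempty if $K$ is bounded.
\item[(ii)] For $x\in H$ and $\mu>0$, exactly one point $z=J^F_\mu(x)\in K$ satisfies $\mu F(z,y)+\langle z-x,y-z\rangle\ge0$ for all $y\in K$.
\end{itemize}
\end{lem}

\begin{lem}[\cite{HP}]\label{HP}
If $h_1,h_2:H\to\R\cup\{+\infty\}$ are convex, lower semicontinuous and finite at $x$, then
$\partial(h_1+h_2)(x)=\bigcap_{\eps>0}\overline{\partial_\eps h_1(x)+\partial_\eps h_2(x)}$, where $\partial_\eps$ is the $\eps$-subdifferential.
\end{lem}

From now on $f$ and $g$ are admissible, $S\ne\emptyset$, $0\le\alpha<\frac13$, $\beta_n\to+\infty$, and \emph{at least one} of the following holds:
\begin{itemize}
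\item[$(Q_1)$] $\R_+(K-S_f)$ is a closed linear subspace of $H$;
\item[$(Q_2)$] for each bounded $X\subset K$, the functions $g(x,\cdot)$, $x\in X$, are Lipschitz on $X$ with a common constant.
\end{itemize}
Condition $(Q_1)$ is a standing assumption of \cite{BMT}. Note that $f(x,v)\le0$ for $x\in K$ and $v\in S_f$. Note also that each $g(y,\cdot)$ has a continuous affine minorant, so it is bounded below on bounded sets.

For $\beta>0$ and $x\in K$ we put $F^\beta:=\beta f+g$ and
\[
M^\beta(x):=\{v\in H:F^\beta(x,y)\ge\langle v,y-x\rangle\ \ \forall y\in K\},\qquad r^\beta(x):=\dist(0,M^\beta(x))\in[0,+\infty].
\]
For $\beta=\beta_n$ we write $F_n$, $M_n$, $r_n$. The operator $M^\beta$ is monotone, and $z^+=J_\mu^{F_n}(z)$ means $z-z^+\in\mu M_n(z^+)$. By the Moreau--Rockafellar sum rule, for $s\ge0$,
\begin{equation}\label{slope}
r^\beta(x)\le s\iff F^\beta(x,y)\ge-s\|y-x\|\quad\forall y\in K.
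\end{equation}
If $z\in K$ and $z^+=J_\mu^{F_n}(z)$, then $\|z^+-z\|^2\le\mu F_n(z^+,z)\le-\mu F_n(z,z^+)$. Hence
\begin{equation}\label{res}
r_n(z^+)\le\|z^+-z\|/\mu\le r_n(z).
\end{equation}

The next lemma shows that the residual is controlled by relative changes of the penalty. Under $(Q_1)$ we use a uniform boundedness argument of the kind introduced by Attouch and Br\'ezis \cite{AB}.

\begin{lem}\label{dep}
For each bounded $X\subset K$ there is $L\ge1$ such that, whenever $x\in X$, $\beta,\beta'>0$ and $r^\beta(x)<+\infty$,
\[
1+r^{\beta'}(x)\le\big(1+L|\beta'/\beta-1|\big)\big(1+r^\beta(x)\big).
\]
\end{lem}

\begin{proof}
Put $t=\beta'/\beta$ and $r=r^\beta(x)$. Under $(Q_2)$, applied to the points of $K$ within distance $1$ of $X$, the identity $F^{\beta'}=tF^\beta+(1-t)g$ gives $F^{\beta'}(x,y)\ge-(tr+L|t-1|)\|y-x\|$ for $\|y-x\|\le1$. By convexity this holds for all $y\in K$, and \eqref{slope} concludes.

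Assume $(Q_1)$ and let $V=\R_+(K-S_f)$, so that $K-K\subset V$. For $\eps\in(0,1]$, Lemma \ref{HP} provides $a,b\in H$ with $\|a+b\|\le r+\eps$ and
\[
\langle a,y-x\rangle\le g(x,y)+\eps,\qquad\langle b,y-x\rangle\le\beta f(x,y)+\eps,\qquad\forall y\in K.
\]
Projecting onto $V$, we may suppose $a,b\in V$. For $y\in K$ and $w\in S_f$,
\[
\langle a,y-w\rangle=\langle a,y-x\rangle+\langle a+b,x-w\rangle+\langle b,w-x\rangle\le2-g(y,x)+(1+r)\|x-w\|.
\]
Thus $\langle a/(1+r),y-w\rangle$ has an upper bound independent of $x\in X$, $\beta$ and $\eps$. Since $V$ is a closed subspace, the Banach--Steinhaus theorem shows that the vectors $a/(1+r)$ form a bounded set. So $\|b\|\le L(1+r)$ with $L$ independent of $x,\beta,\eps$, and
\[
F^{\beta'}(x,y)\ge\langle a+tb,y-x\rangle-(1+t)\eps\ge-\big(r+\eps+L|t-1|(1+r)\big)\|y-x\|-(1+t)\eps.
\]
Let $\eps\to0$ and use \eqref{slope}.
\end{proof}

\begin{lem}\label{limit}
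\begin{itemize}
\item[(i)] Let $z_n\in K$ and $z_n\rightharpoonup\bar z$ along a subsequence. If $r_n(z_n)$ is bounded, then $\bar z\in S_f$. If $r_n(z_n)\to0$, then $\bar z\in S$.
\item[(ii)] For $u\in S$, the points $z_n=J_1^{F_n}(u)$ satisfy $r_n(z_n)\le\|z_n-u\|\to0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By monotonicity and \eqref{slope}, $\beta_nf(y,z_n)+g(y,z_n)\le r_n(z_n)\|y-z_n\|$ for $y\in K$. Dividing by $\beta_n$ and using weak lower semicontinuity, we get $f(y,\bar z)\le0$. So $\bar z\in S_f$ by Lemma \ref{minty}. For $y\in S_f$ we have $f(y,z_n)\ge0$, so $r_n(z_n)\to0$ gives $g(y,\bar z)\le0$. Lemma \ref{minty}, applied to $g$ on $S_f$, yields $\bar z\in S$.

(ii) We have $\|z_n-u\|^2\le F_n(z_n,u)\le g(z_n,u)\le-g(u,z_n)$. An affine minorant of $g(u,\cdot)$ shows that $\{z_n\}$ is bounded, and so is $r_n(z_n)\le\|z_n-u\|$. By (i), all weak cluster points of $\{z_n\}$ lie in $S_f$, where $g(u,\cdot)\ge0$. Hence $\liminf g(u,z_n)\ge0$, and $z_n\to u$.
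\end{proof}

\section{The main results}

For $\eta>0$ and $0\le m\le n$, define
\[
I_n(\eta):=\Big\{k\in\{1,\dots,n\}:\sum_{i=k+1}^n\Big|\ln\frac{\beta_i}{\beta_{i-1}}\Big|\le\eta\Big\},\qquad T_n(\eta):=\sum_{k\in I_n(\eta)}\lambda_k^2,\qquad\tau_{m,n}:=\sum_{k=m+1}^n\lambda_k^2 .
\]
Our hypothesis of slow variation is
\begin{equation}\label{SV}\tag{$SV$}
\lim_{n\to+\infty}T_n(\eta)=+\infty\qquad\text{for every }\eta>0.
\end{equation}
It does not require $\{\beta_n\}$ to be monotone. When $\{\beta_n\}$ is nondecreasing, it is \eqref{mono} with $q=e^\eta$.

The set $I_n(\eta)$ is an interval of integers ending at $n$. Since $\beta_k\ge e^{-\eta}\beta_n$ on it, $\min I_n(\eta)\to+\infty$. We also record that, for $T>0$,
\begin{equation}\label{window}
T_n(\eta)>T,\quad m=\min\{k\ge0:\tau_{k,n}\le T\}\quad\Longrightarrow\quad m\in I_n(\eta),\quad\lambda_m^2+\tau_{m,n}>T.
\end{equation}

\subsection{Preliminary estimates}

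A \emph{trajectory} is a sequence $\{x_k\}$ generated by $(IPA)$, and $d_k:=x_k-x_{k-1}$. For any sequence we write $\D x_k:=x_{k+1}-x_k-\alpha(x_k-x_{k-1})$. The iterative step then becomes $-\D x_k\in\lambda_kM_k(x_{k+1})$, and in particular
\begin{equation}\label{ak}
a_k:=\|d_{k+1}\|^2+\lambda_k^2r_k(x_{k+1})^2\le3\|d_{k+1}\|^2+\|d_k\|^2 .
\end{equation}
Set $\theta:=(1-3\alpha)/2>0$ and $Q(u,d):=(1-2\alpha)\|u\|^2+\alpha\|u+d\|^2$. Then
\begin{equation}\label{Qbound}
\tfrac13\|u\|^2\le Q(u,d)\le\|u\|^2+\|d\|^2 .
\end{equation}
The \emph{defect} of a finite sequence $\tilde x_{m-1},\dots,\tilde x_{n+1}$ in $K$ is the number $\sum_{k=m}^n\dist\big(-\D\tilde x_k,\lambda_kM_k(\tilde x_{k+1})\big)$.

\begin{lem}\label{energy}
Let $\{x_k\}$ be a trajectory.
\begin{itemize}
\item[(i)] For $v\in K$, the numbers $E_k=Q(x_k-v,d_k)$ satisfy
$E_{k+1}+\theta\|d_{k+1}\|^2\le E_k+2\lambda_kF_k(x_{k+1},v)$.
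\item[(ii)] There is $C\ge1$, depending only on $\alpha$, such that if $z_{m+1}\in K$ and $z_{k+1}=J^{F_k}_{\lambda_k/(1-\alpha)}(z_k)$ for $m<k\le n$, then
\[
\|x_{n+1}-z_{n+1}\|^2+\sum_{k=m+1}^n\|d_{k+1}\|^2\le C\Big(\|x_{m+1}-z_{m+1}\|^2+\|d_{m+1}\|^2+\sum_{k=m+1}^n\lambda_k^2r_k(z_k)^2\Big).
\]
\item[(iii)] If $\tilde x_{m-1},\dots,\tilde x_{n+1}$ has defect $\Delta$, then for $m-1\le k\le n+1$,
\[
\|x_k-\tilde x_k\|\le6\big(\|x_{m-1}-\tilde x_{m-1}\|+\|x_m-\tilde x_m\|+\Delta\big).
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $u,d,d',h\in H$ and $u'=u+d'-h$. Expanding both sides shows that
\begin{multline*}
2\langle d'-\alpha d-(1-\alpha)h,u'\rangle\\
=Q(u',d')-Q(u,d)+(1-2\alpha)\|d'-h\|^2-\alpha\|d'\|^2+\alpha\|d'-d-h\|^2 .
\end{multline*}
Moreover $(1-2\alpha)\|d'-h\|^2-\alpha\|d'\|^2\ge2\theta\|d'\|^2-2\|d'\|\|h\|\ge\theta\|d'\|^2-\|h\|^2/\theta$. Therefore
\begin{equation}\label{key}
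Q(u',d')+\theta\|d'\|^2\le Q(u,d)+\|h\|^2/\theta+2\langle d'-\alpha d-(1-\alpha)h,u'\rangle .
\end{equation}

(i) Take $u=x_k-v$, $d=d_k$, $d'=d_{k+1}$, $h=0$, and use $\langle\D x_k,x_{k+1}-v\rangle\le\lambda_kF_k(x_{k+1},v)$.

(ii) Take $u=x_k-z_k$, $d=d_k$, $d'=d_{k+1}$, $h=z_{k+1}-z_k$. Since $-(1-\alpha)h\in\lambda_kM_k(z_{k+1})$, the inner product in \eqref{key} is nonpositive by monotonicity. Also $\|h\|\le\frac32\lambda_kr_k(z_k)$ by \eqref{res}. Sum over $k$ and use \eqref{Qbound}.

(iii) Let $u_k=x_k-\tilde x_k$ and $Q_k=Q(u_k,u_k-u_{k-1})$, and let $\Delta_k$ be the $k$th term of the defect. By \eqref{key} with $h=0$ and by monotonicity,
\[
Q_{k+1}-Q_k\le2\langle\D u_k,u_{k+1}\rangle\le2\Delta_k\|u_{k+1}\|\le2\sqrt3\,\Delta_k\sqrt{Q_{k+1}}.
\]
Hence $\sqrt{Q_{k+1}}\le\sqrt{Q_k}+2\sqrt3\,\Delta_k$. Sum over $k$ and use \eqref{Qbound}.
\end{proof}

Boundedness of the trajectories can be read from the data.

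\begin{coro}\label{bounded}
All trajectories are bounded if there are $v\in S_f$ and $\rho>0$ such that
\begin{equation}\label{coer}
g(x,v)\le0\qquad\text{for all }x\in K\text{ with }\|x-v\|\ge\rho .
\end{equation}
This holds in particular when $K$ is bounded.
\end{coro}

\begin{proof}
If $\|x_{k+1}-v\|\ge\rho$, then $E_{k+1}\le E_k$ by Lemma \ref{energy}(i). Otherwise, the triangle inequality in $H\times H$ gives
$\sqrt{E_{k+1}}\le\sqrt{1+2\alpha}\,\|x_{k+1}-v\|+\sqrt\alpha\,\|x_k-v\|\le2\rho+\sqrt{3\alpha}\sqrt{E_k}$.
As $3\alpha<1$, the sequence $\{E_k\}$ is bounded.
\end{proof}

The following lemma carries an approximate equilibrium across a window.

\begin{lem}\label{shadow}
Let $\{x_k\}$ be a bounded trajectory, $\rho,T>0$ and $\delta\in(0,1]$. There is $\eta>0$ with the following property. Suppose that $m\in I_n(\eta)$, $\tau_{m,n}\le T$, and that $z\in K$ satisfies $\|x_{m+1}-z\|\le\rho$ and $r:=r_m(z)\le1$. Then some $z'\in K$ satisfies $r_n(z')\le r+\delta$ and
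\[
\|x_{n+1}-z'\|^2+\sum_{k=m+1}^n\|d_{k+1}\|^2\le C\big(\|x_{m+1}-z\|^2+\|d_{m+1}\|^2+\tau_{m,n}(r+\delta)^2\big).
\]
\end{lem}

\begin{proof}
Let $X$ be the set of points of $K$ whose squared distance to $\{x_k:k\ge0\}$ is at most $C(\rho^2+\sup_k\|d_k\|^2+4T)$. Take $L$ from Lemma \ref{dep} and put $\eta=\delta/(8L)$. Define $z_k$ as in Lemma \ref{energy}(ii), with $z_{m+1}=z\in X$.

Suppose that $z_{m+1},\dots,z_l\in X$ for some $l\le n$. For $m<k\le l$ put $t_k=|\ln(\beta_k/\beta_{k-1})|\le1$, so that $|\beta_k/\beta_{k-1}-1|\le2t_k$. By \eqref{res} and Lemma \ref{dep},
\[
1+r_k(z_{k+1})\le1+r_k(z_k)\le e^{2Lt_k}\big(1+r_{k-1}(z_k)\big).
\]
Iterating gives $r_k(z_{k+1})\le r_k(z_k)\le e^{\delta/4}(1+r)-1\le r+\delta\le2$ for $m<k\le l$. Lemma \ref{energy}(ii), with $l$ in place of $n$, now shows that $z_{l+1}\in X$. By induction these bounds hold up to $l=n$, and $z'=z_{n+1}$ has the required properties.
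\end{proof}

\subsection{Weak convergence without assumption \eqref{G}}

We measure the quality of $x_{n+1}$ by
\[
\mathcal R_n:=\inf_{z\in K}\big\{\|x_{n+1}-z\|+r_n(z)\big\}.
\]
By Lemma \ref{limit}(i), if $\mathcal R_n\to0$, then every weak cluster point of $\{x_n\}$ belongs to $S$.

\begin{theo}\label{main}
Assume $\sup_n\lambda_n<+\infty$ and \eqref{SV}. Then every bounded trajectory satisfies $\mathcal R_n\to0$, and all its weak cluster points belong to $S$. In particular, if $S=\{u\}$, a trajectory converges weakly to $u$ if, and only if, it is bounded, and all trajectories do so under \eqref{coer}.
\end{theo}

\begin{proof}
Let $\Lambda=\sup_n\lambda_n$, $u\in S$ and $\rho=1+\sup_k\|x_k-u\|$. Fix $T>1+\Lambda^2$, put $\delta=1/T$, and take $\eta$ from Lemma \ref{shadow}. For $n$ large we have $T_n(\eta)>T$. Let $m=m(n)$ be given by \eqref{window}. Then $m\in I_n(\eta)$, $T-\Lambda^2<\tau_{m,n}\le T$ and $m(n)\to+\infty$.

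\medskip\noindent\textbf{Step 1: The dissipation on the window is bounded independently of $T$.}
Let $z=J_1^{F_m}(u)$. By Lemma \ref{limit}(ii), $r_m(z)\le\|z-u\|\le\delta$ for $n$ large. Since $\|d_{m+1}\|\le2\rho$ and $T(2\delta)^2\le4$, Lemma \ref{shadow} gives $\sum_{k=m+1}^n\|d_{k+1}\|^2\le C(5\rho^2+4)$. By \eqref{ak},
\begin{equation}\label{diss}
\sum_{k=m+1}^na_k\le C_1\qquad\text{for all large }n,
\end{equation}
where $C_1$ depends only on $\alpha$ and $\rho$.

\medskip\noindent\textbf{Step 2: Choice of a good iterate.}
From $\ln(1+t)\le t$ we obtain
\[
\sum_{k=m+1}^n\frac{\lambda_k^2}{1+\tau_{k,n}}\ge\sum_{k=m+1}^n\ln\frac{1+\tau_{k-1,n}}{1+\tau_{k,n}}=\ln(1+\tau_{m,n})\ge\ln(1+T-\Lambda^2).
\]
Put $\eps=C_1/\ln(1+T-\Lambda^2)$. We may suppose that $T$ was chosen so large that $\eps\le1$. By \eqref{diss}, some $k\in\{m+1,\dots,n\}$ satisfies $a_k\le\eps\lambda_k^2/(1+\tau_{k,n})$. For this index,
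\[
(1+\tau_{k,n})\,r_k(x_{k+1})^2\le\eps,\qquad\|d_{k+1}\|^2\le\eps\Lambda^2 .
\]

\medskip\noindent\textbf{Step 3: Passage to the last iterate.}
We have $k\in I_n(\eta)$ and $\tau_{k,n}\le T$. Apply Lemma \ref{shadow} again, with $k$ in place of $m$ and $z=x_{k+1}$. For all large $n$, it gives
\[
\mathcal R_n\le\sqrt\eps+\frac1T+\Big[C\Big(\eps\Lambda^2+2\eps+\frac2T\Big)\Big]^{1/2}.
\]
The right-hand side tends to $0$ as $T\to+\infty$, so $\mathcal R_n\to0$. The remaining assertions follow from Lemma \ref{limit}(i), weak compactness and Corollary \ref{bounded}.
\end{proof}

\begin{rem}\label{cases}
Condition \eqref{SV} is easy to test.
\begin{itemize}
\item[(i)] If $0<\inf\lambda_n\le\sup\lambda_n<+\infty$, it says that the number of elements of $I_n(\eta)$ tends to infinity for each $\eta$. This is equivalent to $\beta_{n+1}/\beta_n\to1$. Arbitrarily slow growth of $\beta_n$ is thus allowed.
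\item[(ii)] If $\lambda_n=n^{-s}$ and $\beta_n=n^t$ with $s\ge0$ and $t>0$, then $T_n(\eta)$ has order $n^{1-2s}$. So \eqref{SV} means $s<\frac12$.
\item[(iii)] It implies $\sum\lambda_n^2=+\infty$. Conversely, if this series diverges, the choice $\beta_n=\sum_{k\le n}\lambda_k^2$ gives $T_n(\eta)\ge(1-e^{-\eta})\beta_n$, and \eqref{SV} holds.
\end{itemize}
\end{rem}

\subsection{Weak convergence under assumption \eqref{G}}

Assume $(Q_1)$ and let $u\in S$. The sum rule of \cite{AB}, used as in \cite{BMT}, provides $p\in N_{S_f}(u)$ with $g(u,x)\ge-\langle p,x-u\rangle$ on $K$. Hence
\[
F_n(x,u)\le\beta_nf(x,u)+\langle p,x-u\rangle\le\beta_n\big[\mathcal F_f(u,p/\beta_n)-\sigma_{S_f}(p/\beta_n)\big].
\]
Thus \eqref{G}, applied to $p/2$, implies
\begin{equation}\label{G'}
\sum_{n=1}^{+\infty}\lambda_n\sup_{x\in K}F_n(x,u)<+\infty,\qquad\forall u\in S.
\end{equation}
Since $T_n(\eta)\ge\lambda_n^2$, the next statement contains the weak convergence theorem of \cite{BMT}. The steps need not be bounded here.

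\begin{theo}\label{withG}
Assume \eqref{G'}, and that $\liminf_nT_n(\eta)>0$ for every $\eta>0$. Then every trajectory converges weakly to a point of $S$.
\end{theo}

\begin{proof}
Let $u\in S$. By Lemma \ref{energy}(i) with $v=u$, the sequence $\{E_k\}$ converges and $\sum\|d_k\|^2<+\infty$. Hence $\lim\|x_k-u\|$ exists and $\sum a_k<+\infty$.

Fix $\delta\in(0,1]$ and take $\eta$ from Lemma \ref{shadow} with $\rho=T=1$. Choose $c\in(0,1]$ such that $T_n(\eta)>c$ for large $n$, and let $m=m(n)$ be given by \eqref{window} with $c$ in place of $T$. Since $\sum_{k=m}^n\lambda_k^2>c$, some $k=k(n)\in\{m,\dots,n\}$ satisfies $r_k(x_{k+1})^2\le c^{-1}\sum_{i\ge m}a_i$. This bound and $\|d_{k+1}\|$ tend to $0$ as $n\to+\infty$. Lemma \ref{shadow}, with $k$ in place of $m$ and $z=x_{k+1}$, gives $\limsup\mathcal R_n\le(1+\sqrt C)\delta$.

So $\mathcal R_n\to0$, and all weak cluster points lie in $S$. As $\lim\|x_k-u\|$ exists for each $u\in S$, Opial's lemma \cite{Op} yields weak convergence.
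\end{proof}

\subsection{Strong convergence}

\begin{coro}\label{strong}
Assume $\sup_n\lambda_n<+\infty$, \eqref{SV} and $S=\{u\}$. Suppose that every sequence $\{z_n\}\subset K$ with $z_n\rightharpoonup u$ and $\liminf g(z_n,u)\ge0$ converges strongly. Then every bounded trajectory converges strongly to $u$.
\end{coro}

\begin{proof}
Theorem \ref{main} provides $z_n\rightharpoonup u$ with $\|x_{n+1}-z_n\|+r_n(z_n)\to0$. It remains to observe that $g(z_n,u)\ge F_n(z_n,u)\ge-r_n(z_n)\|z_n-u\|$.
\end{proof}

This applies, for instance, to $g(x,y)=\|y\|-\|x\|$, which is not strongly monotone.

\section{Sharpness of the assumptions}

\subsection{Necessity of condition \eqref{SV}}

\begin{theo}\label{converse}
Let $0\le\alpha<\frac13$, let $\{\lambda_n\}$ be bounded, and let $\{\beta_n\}$ be nondecreasing with $\beta_n\to+\infty$. The following are equivalent, where the problems range over all $(H,K,f,g)$ satisfying the standing assumptions:
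\begin{itemize}
\item[(a)] condition \eqref{mono} holds;
\item[(b)] for every problem, the weak cluster points of each bounded trajectory belong to $S$;
\item[(c)] for every problem with $K$ bounded and $S=\{u\}$, each trajectory converges weakly to $u$.
\end{itemize}
If (a) fails, there is a counterexample to (c) that satisfies both $(Q_1)$ and $(Q_2)$.
\end{theo}

Theorem \ref{main} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. The idea of the counterexample is the following. A very weak force slowly moves the iterate far out along a remote block of coordinates. On a window where \eqref{mono} fails, the growth of $\beta_n$ sets this block in motion before the proximal steps can damp it. A face of $K$ then deflects the motion into one fixed coordinate. This is repeated with infinitely many blocks.

\begin{proof}
Suppose that (a) fails. If $\sum\lambda_k<+\infty$, take $K=[0,1]$, $f=0$ and $g(x,y)=\eps(y-x)$, so that $S=\{0\}$. The constant sequence $1$ has defect at most $\eps\sum\lambda_k$. By Lemma \ref{energy}(iii), for small $\eps>0$ the trajectory with $x_0=x_1=1$ stays above $\frac12$.

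Assume from now on that $\sum\lambda_k=+\infty$, and let $\Lambda=\sup\lambda_k$. There are $q>1$, $T>0$ and an infinite set $\mathcal N$ of integers such that
\begin{equation}\label{bad}
\sum_{k\le m,\ \beta_k\ge\beta_m/q}\lambda_k^2\le T,\qquad\forall m\in\mathcal N.
\end{equation}
We fix a small $\eps\in(0,\min\{1,q-1\})$. All constants implied by $O(\cdot)$ below depend only on $T$ and $\Lambda$.

\medskip\noindent\textbf{Step 1: A curve and a path.}
Let $\chi$ be the density of the sum of four independent uniform variables on $[-\frac14,\frac14]$. It is even, of class $C^2$, supported in $[-1,1]$ and nonincreasing on $[0,1]$. So $d\mu=-\chi'(\omega)\omega^{-1}d\omega$ is a finite positive measure, and $\int\omega^2d\mu=1$. Let $W=L^2(\mu;\mathbb C)$, regarded as a real Hilbert space. Let $R$ be multiplication by $i\omega$, a skew operator with $\|R\|\le1$, and let $\gamma(s)\in W$ be the function $\omega\mapsto e^{is\omega}$. Then
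\[
\gamma'=R\gamma,\qquad\|\gamma'(s)\|=1,\qquad\|\gamma''(s)\|\le1,\qquad\|\gamma(s)\|=\rho,
\]
for an absolute constant $\rho\ge1$. Integration by parts gives
\begin{equation}\label{phi}
\langle\gamma'(t),\gamma(s)\rangle=-\int\chi'(\omega)\sin(\omega(s-t))\,d\omega=\Theta(s-t),\qquad\Theta(s):=s\Big(\frac{\sin(s/4)}{s/4}\Big)^4 .
\end{equation}
The function $\Theta$ is odd, nonnegative on $\R_+$, and satisfies $\Theta'(s)=1+O(s^2)$.

On $\R\times W$ consider the convex, $3$-Lipschitz function
\[
c(h,w):=\big(3\rho-h-\langle w,\gamma(0)\rangle/\rho\big)_++(4\rho-h)_+ .
\]
It is differentiable at $0$, and it takes its minimum value $0$ at every point $(4\rho,\gamma(s))$. Define
\[
P(t):=(2t,\,t\gamma(0)/\rho)\quad(0\le t\le\rho),\qquad P(t):=(\min\{t+\rho,4\rho\},\,\gamma(0))\quad(t\ge\rho).
\]
This path is piecewise affine, and $-P'(t)\in\partial c(P(t))$ for $t\notin\{\rho,3\rho\}$.

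\medskip\noindent\textbf{Step 2: A family of problems.}
Let $H=\R\oplus\bigoplus_{j\ge1}(\R\times W)$, with elements $x=(\zeta,x^1,x^2,\dots)$ and blocks $x^j=(h^j,w^j)$. The problem depends on unit vectors $e_j\in W$ and on numbers $p_j,\nu_j\in(0,2^{-j}]$, $\kappa_j\in(0,1]$ and $b_j\ge\beta_1$, to be chosen. Put
\begin{gather*}
K=\{x:\ \|x\|\le5\rho,\ \ \zeta\ge0,\ \ \zeta\ge\langle e_j,w^j\rangle\ \ \forall j\},\\
\psi(x)=\sum_j\nu_j\|x^j\|,\qquad\varphi(x)=\eps^2\zeta+\sum_jp_jc(x^j)+\sup_j\big(-\langle\gamma'(0),w^j\rangle\big)_+ .
\end{gather*}
Let $A$ and $B$ be the bounded skew operators that act on $w^j$ as $\kappa_jR$ and $-(\kappa_j/b_j)R$ respectively, and vanish on the scalar coordinates. Set
\[
f(x,y)=\psi(y)-\psi(x)+\langle Bx,y-x\rangle,\qquad g(x,y)=\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle .
\]
The functions $\varphi$ and $\psi$ are convex and Lipschitz on $H$. So $f$ and $g$ are admissible, $(Q_2)$ holds, and
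\begin{equation}\label{incl}
M_k(x)\supset(A+\beta_kB)x+\partial\varphi(x)+\beta_k\partial\psi(x)+N_K(x).
\end{equation}
Since $f(x,0)=-\psi(x)$, we find $S_f=[0,5\rho]\times\{0\}$, and then $S=\{0\}$. The point $(\rho,0)\in S_f$ is interior to $K$, so $(Q_1)$ holds too.

For $j\ge0$, let $(\mathcal P_j)$ be the restriction of the problem to the subspace $H_j$ where the blocks of index greater than $j$ vanish. It depends only on the parameters of index at most $j$. For $k$ large and $x\in K\cap H_j$,
\[
F_k(x,0)\le-\eps^2\zeta-\sum_{i\le j}(\beta_k\nu_i-3p_i)\|x^i\|\le-\eps^2\|x\|.
\]
Apply Lemma \ref{energy}(i) with $v=0$ to a trajectory of $(\mathcal P_j)$. It shows that $E_k$ converges, $d_k\to0$ and $\sum\lambda_k\|x_{k+1}\|<+\infty$, whence $E_k\to0$. In particular, the trajectory $\{x_k^{(j)}\}$ of $(\mathcal P_j)$ with $x_0=x_1=0$ converges strongly to $0$.

Let $x\in K\cap H_j$, $y\in K$, and let $y'$ be the projection of $y$ onto $H_j$. Then $y'\in K$ and
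\[
F_k(x,y)\ge F_k(x,y')+\sum_{i>j}p_i\langle\nabla c(0),y^i\rangle .
\]
Consequently, passing from $(\mathcal P_j)$ to the full problem increases the $k$th term of a defect by at most
\begin{equation}\label{tail}
3\lambda_k\sum_{i>j}p_i .
\end{equation}

\medskip\noindent\textbf{Step 3: Choice of the parameters.}
Put $n_0=0$. Let $j\ge1$, and suppose that the parameters of index less than $j$ and the integer $n_{j-1}$ are known. Choose $N=N_j>n_{j-1}+1$ such that
\begin{equation}\label{Nj}
\|x^{(j-1)}_{N-1}\|\le\eps^2,\qquad\|x^{(j-1)}_N\|\le\eps^2,\qquad\beta_N\nu_i\ge3p_i\quad(i<j),
\end{equation}
and set $p_j=2^{-j}\eps^2/(1+\sum_{k\le N}\lambda_k)$. Define $t_{N-1}=t_N=0$ and $\D t_k=p_j\lambda_k$ for $k\ge N$. Then $0<t_{k+1}-t_k\le\frac32p_j\Lambda$ for $k\ge N$, and $t_k\to+\infty$. Choose $N'>N$ with $t_{N'-1}\ge3\rho$.

Next choose $m\in\mathcal N$ such that $b_j:=\beta_m/q\ge\beta_{N'}$; in particular $m>N'$. Let $n=n_j\ge m$ be the first integer with $\sum_{k=m}^n\lambda_k\ge1$. This sum is at most $1+\Lambda$. Define
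\[
\ell_k:=\kappa_j\lambda_k(\beta_k/b_j-1)_+,\qquad\text{with }\kappa_j\text{ determined by }\sum_{k=m}^n\ell_k=\eps .
\]
Since $\beta_k/b_j\ge q$ for $k\ge m$, we have $\kappa_j\le\eps/(q-1)\le1$. For $k<m$ we have $\ell_k\le\eps\lambda_k$, and $\ell_k=0$ unless $\beta_k>\beta_m/q$. So \eqref{bad} gives
\begin{equation}\label{ell}
\sum_{k\le n}\ell_k^2\le(T+1)\eps^2 .
\end{equation}
Put $s_{N-1}=s_N=0$, write $\delta_k=s_k-s_{k-1}$, and define recursively, for $N\le k\le n$,
\[
\delta_{k+1}=\alpha\delta_k+\ell_k-\pi_k,\qquad
\pi_k=\begin{cases}0,&k<m,\\ \frac12(\alpha\delta_m+\ell_m),&k=m,\\ \frac12\ell_k,&k>m.\end{cases}
\]
Finally, let $e_j=\gamma'(s_m)$, and choose $\nu_j\in(0,2^{-j}]$ with $\nu_j\sum_{k\le n}\lambda_k\beta_k\le\eps^2$.

We have $\frac12\ell_k\le\delta_{k+1}\le\alpha\delta_k+\ell_k$. With \eqref{ell}, this gives first $\sum_k\delta_k^2=O(\eps^2)$, hence $\delta_m=O(\eps)$, and then
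\begin{equation}\label{sizes}
\frac\eps2\le s_{n+1}-s_m=O(\eps),\qquad\sum_k\pi_k=O(\eps).
\end{equation}
Note also that
\begin{equation}\label{pi}
\pi_m=\delta_{m+1},\qquad\pi_k=\delta_{k+1}-\alpha\delta_k\quad(m<k\le n).
\end{equation}

\medskip\noindent\textbf{Step 4: A sequence of defect $O(\eps^2)$ for $(\mathcal P_j)$.}
For $N-1\le k\le n+1$, let $\tilde x_k$ have first coordinate and $j$th block
\[
\zeta_k=\Theta\big((s_k-s_m)_+\big),\qquad\tilde x_k^j=P(t_k)+(0,\gamma(s_k)-\gamma(0)),
\]
all other blocks being zero. We have $s_k=0$ for $k\le N'+1$, and $P(t_k)=(4\rho,\gamma(0))$ for $k\ge N'-1$. So the $W$-component of $\tilde x_k^j$ is always $a\gamma(s_k)$ for some $a\in[0,1]$. By \eqref{phi}, its inner product with $e_j$ is nonpositive for $k\le m$, and equals $\zeta_k$ for $k\ge m$. Also $\|\tilde x_k\|^2\le18\rho^2$. Hence $\tilde x_k\in K$.

We estimate the defect by means of \eqref{incl}, read in $H_j$. In the blocks $i<j$, the vector $p_i\nabla c(0)$ is cancelled by a subgradient of $\beta_k\nu_i\|\cdot\|$ at $0$, thanks to \eqref{Nj}. The term $\nu_j\|x^j\|$ contributes at most $\eps^2$ in total. For $k<m$, the gradient of $\eps^2\zeta$ is cancelled by a normal to the active constraint $\zeta\ge0$. For $m\le k\le n$, it contributes at most $(1+\Lambda)\eps^2$ in total. For the remaining terms there are two cases.

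\smallskip\noindent\underline{Case 1:} $\beta_k\le b_j$. Since $\{\beta_k\}$ is nondecreasing, $k<m$ and $s_{k+1}=0$. So $\tilde x_l^j=P(t_l)$ and $\zeta_l=0$ for $l\le k+1$. The vector $(A+\beta_kB)\tilde x_{k+1}$ has $w^j$-component $\xi\gamma'(0)$ with $\xi\in[0,1]$. Since $\langle\gamma'(0),\gamma(0)\rangle=0$, it is cancelled by a subgradient of the supremum in $\varphi$. What is left is
\[
\dist\big(-\D\tilde x^j_k,\ \lambda_kp_j\,\partial c(P(t_{k+1}))\big).
\]
This vanishes unless $[t_{k-1},t_{k+1}]$ contains $\rho$ or $3\rho$. That happens for at most six indices, and each contributes $O(p_j)=O(\eps^2)$.

\smallskip\noindent\underline{Case 2:} $\beta_k>b_j$. Then $k>N'$, and $\tilde x_l^j=(4\rho,\gamma(s_l))$ for $l\ge k-1$. Both $c(x^j)$ and, by \eqref{phi}, the supremum in $\varphi$ are minimal at $\tilde x_{k+1}$, so we choose their zero subgradients. The vector $\lambda_k(A+\beta_kB)\tilde x_{k+1}$ has $w^j$-component $-\ell_k\gamma'(s_{k+1})$. The vector with $\zeta$-component $-\pi_k$ and $w^j$-component $\pi_ke_j$ is normal to $K$ at $\tilde x_{k+1}$. By Taylor's formula,
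\[
\D\gamma(s_k)=(\ell_k-\pi_k)\gamma'(s_{k+1})+O(\delta_k^2+\delta_{k+1}^2).
\]
The error in the coordinate $w^j$ is therefore
\[
\big\|\D\gamma(s_k)-\ell_k\gamma'(s_{k+1})+\pi_ke_j\big\|\le\pi_k|s_{k+1}-s_m|+O(\delta_k^2+\delta_{k+1}^2),
\]
and these errors add up to $O(\eps^2)$ by Step 3. The error in the coordinate $\zeta$ is $|\D\zeta_k-\pi_k|$, which vanishes for $k<m$. For $k\ge m$ we have $\zeta_{k+1}-\zeta_k=(1+O(\eps^2))\delta_{k+1}$. By \eqref{pi} and \eqref{sizes}, these errors add up to $O(\eps^3)$.

\medskip\noindent\textbf{Step 5: Conclusion.}
Let $\{x_k\}$ be the trajectory of the full problem with $x_0=x_1=0$. By the choice of the $p_i$, for every $j\ge0$ the sum of \eqref{tail} over $k\le N_{j+1}$ is at most $3\eps^2$. Lemma \ref{energy}(iii), applied to $\{x_k^{(j-1)}\}$, and \eqref{Nj} give $\|x_k\|\le19\eps^2$ for $k=N_j-1,N_j$.

The sequence of Step 4 vanishes at these two indices, and it has defect $O(\eps^2)$ for the full problem. By Lemma \ref{energy}(iii) again, $\|x_{n_j+1}-\tilde x_{n_j+1}\|=O(\eps^2)$. So, by \eqref{sizes}, the first coordinate of $x_{n_j+1}$ is at least $\eps/2-O(\eps^2)$, while that of $x_{N_j}$ is at most $19\eps^2$. The constants do not depend on $j$. For $\eps$ small enough the first coordinate has no limit, and $\{x_k\}$ does not converge weakly.
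\end{proof}

Combining Theorem \ref{converse} with Remark \ref{cases}(i), we obtain the answer for steps that stay away from zero, as in \cite{BMT}.

\begin{coro}
Let $0<\inf\lambda_n\le\sup\lambda_n<+\infty$ and let $\{\beta_n\}$ be nondecreasing. Then (b) and (c) of Theorem \ref{converse} hold if, and only if, $\beta_{n+1}/\beta_n\to1$.
\end{coro}

\subsection{Uniqueness and boundedness}

The weak convergence statement of Theorem \ref{main} assumes a unique solution and a bounded trajectory. No choice of parameters removes either restriction. The case $\sum\lambda_n<+\infty$ was excluded at the start of the previous proof, so let $\sum\lambda_n=+\infty$ and $\beta_n\to+\infty$ be arbitrary. In both examples $f(x,y)=\psi(y)-\psi(x)$, $g(x,y)=\varphi(y)-\varphi(x)$, $0<\nu_j\le2^{-j}$ and $x_0=x_1=0$.

\begin{expl}\label{ex1}
On $K=[-1,1]^2$, let
\[
\varphi(\zeta,t)=-t,\qquad\psi(\zeta,t)=\sum_{j\ge1}\nu_j(t-l_j(\zeta))_+,\qquad l_j(\zeta)=4^{-j}(3+(-1)^j\zeta).
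\]
Then $S=[-1,1]\times\{0\}$. The $j$th partial sum $\psi_j$ vanishes at $v_j=((-1)^j,4^{1-j})$. When $\beta\nu_j\ge2$, we have, for some $c_j>0$ and all $x=(\zeta,t)\in K$,
\[
(\varphi+\beta\psi_j)(x)-\varphi(v_j)\ge4^{1-j}-l_j(\zeta)+|t-l_j(\zeta)|\ge c_j\|x-v_j\|.
\]
As in Step 2 above, the trajectory associated with $\psi_j$ converges to $v_j$. Choose inductively $N_j>N_{j-1}$ at which it is within $\frac14$ of $v_j$, and then $\nu_{j+1}$ with $48\nu_{j+1}\sum_{k\le N_j}\lambda_k\beta_k\le2^{-j}$. The functions $(t-l_i(\zeta))_+$ are $2$-Lipschitz, so up to time $N_j$ this trajectory has defect at most $\frac1{24}$ for $\psi$. By Lemma \ref{energy}(iii), the trajectory associated with $\psi$ satisfies $\|x_{N_j}-v_j\|\le\frac12$ for all $j$. It does not converge.
\end{expl}

\begin{expl}\label{ex2}
On $K=H=\ell^2$, let $\varphi(x)=-\sum_j2^{-j}x^j$ and $\psi(x)=\sum_j\nu_j|x^j|$, so that $S=\{0\}$. The coordinates evolve independently. If $\nu_j$ were zero, the $j$th coordinate would satisfy $\D x_k^j=2^{-j}\lambda_k$ and would exceed $j+1$ at some time. By Lemma \ref{energy}(iii), it still exceeds $j$ at that time if $\nu_j>0$ is small enough. The trajectory is then unbounded.
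\end{expl}

\begin{rem}
When $K$ is bounded, uniqueness is generic. For $v\in H$, let $S(v)$ be the solution set for the upper bifunction $g(x,y)-\langle v,y-x\rangle$. The map $v\mapsto S(v)$ is monotone and has nonempty values by Lemma \ref{minty}. By Kenderov's theorem (see \cite{Ph}), such a map on a Hilbert space is single-valued on a dense $G_\delta$ set. For all $v$ in this set, Theorem \ref{main} gives weak convergence of every trajectory.
\end{rem}

\section{Application to optimization and saddle point problems}\label{sec:appl}

In this section the steps are bounded and \eqref{SV} holds.

\subsection{Hierarchical minimization}

Let $\psi:K\to\R$ be convex and lower semicontinuous, with a nonempty set of minimizers. Let $\varphi:H\to\R$ be strictly convex, coercive and bounded on bounded sets. Take $f(x,y)=\psi(y)-\psi(x)$ and $g(x,y)=\varphi(y)-\varphi(x)$. Then $(Q_2)$ and \eqref{coer} hold, and $\varphi$ has exactly one minimizer $u$ over $\operatorname{argmin}_K\psi$. By Theorem \ref{main}, the iterates
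\[
x_{n+1}=\operatorname*{argmin}_{x\in K}\Big\{\varphi(x)+\beta_n\psi(x)+\frac1{2\lambda_n}\|x-y_n\|^2\Big\}
\]
converge weakly to $u$. A single choice, such as $\lambda_n=1$ and $\beta_n=n$, serves for all $\psi$, however flat near the minimizers.

\subsection{Equilibrium problem under a saddle point constraint}

Let $K=U\times V$ be the product of the closed unit balls of two Hilbert spaces, and let $L(u,v)=\langle\Gamma u,v\rangle$ with $\Gamma\ne0$ bounded and linear. The saddle points of $L$ are the equilibria of $f(x,y)=\langle Bx,y\rangle$, where $B(u,v)=(\Gamma^*v,-\Gamma u)$. Here $S_f=K\cap\ker B$.

Every nonzero $p\in(\ker B)^\perp$ belongs to $N_{S_f}(0)$ and satisfies $\mathcal F_f(0,p)=\sigma_K(p)\ge\|p\|$ and $\sigma_{S_f}(p)=0$. The series in \eqref{G} is thus at least $2\|p\|\sum\lambda_n=+\infty$, for any penalty parameters, and the weak convergence theorem of \cite{BMT} never applies.

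On the other hand, $(Q_1)$ holds because $0\in S_f$ is interior to $K$. So for every admissible $g$, Theorem \ref{main} shows that all weak cluster points of the iterates solve $(BEP)$. If $g(x,y)+g(y,x)<0$ for $x\ne y$, the solution is unique and the whole sequence converges weakly to it. The range of $\Gamma$ need not be closed.

\section{Concluding remarks}

For bounded steps and nondecreasing penalties, condition \eqref{mono} describes exactly when $(IPA)$ can be used with no geometric information on the lower level. It works in the opposite direction to \eqref{G}: the geometric hypothesis asks $\beta_n$ to grow fast enough for the given problem, while \eqref{mono} asks it to grow slowly enough for the given steps. The case $\alpha=0$, $\lambda_n=\eps_n$, $\beta_n=1/\eps_n$ is the scheme $x_{n+1}=J_1^{f+\eps_ng}(x_n)$ of \cite{Mou}, which is thus covered with no assumption on $\|x_{n+1}-x_n\|$.

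We have not characterized convergence for unbounded steps or for oscillating penalties. Our counterexample also uses infinitely many blocks, and the exact condition in finite dimension remains to be found.

\end{document}
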